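# A short proof of the approximation scheme for covering integer points by disks of bounded radius

Claude

*Autonomous unpublished manuscript*

**Abstract** Given $m$ points with integer coordinates in the plane and $n$ disks whose radii are bounded by a constant, the *minimum disk cover* problem asks for the fewest of these disks that cover all the points. Liao and Hu showed that it can be approximated within a factor of $(1+\epsilon)$ in $\mathcal{O}(mn^{\mathcal{O}(\frac{1}{\epsilon^2}\log^2\frac{1}{\epsilon})})$ time. This paper gives a short, self-contained proof of their theorem, with running time $\mathcal{O}(mn^{\mathcal{O}(1/\epsilon^2)})$ for $0<\epsilon\le1$. The algorithm is ordinary local search, and its analysis is a single inequality integrated over the plane. No partition, shifted grid or separator is used. Still for bounded radii, the argument extends to point sets of bounded density and to arbitrary nonnegative disk weights.

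**Keywords** Minimum disk cover · Polynomial time approximation scheme · Local search · Minimum weight disk cover

## 1 Introduction

Let $\mathcal{P}$ be a set of $m$ points and $\mathcal{D}$ a set of $n$ disks in the plane. A smallest subset of $\mathcal{D}$ covering $\mathcal{P}$ is sought. In a wireless network, this amounts to reaching every node with as few transmitters as possible. The problem is NP-hard (Masuyama et al. 1981).

The main theorem of Liao and Hu (2010, Theorem 3) is a polynomial time approximation scheme (PTAS) for congruent disks of constant radius and points with integer coordinates. These two hypotheses do not appear in their abstract, but they are part of their problem formulation (their Sect. 2.2) and are used in their proof. The present paper reproves the theorem under the same hypotheses, except that the disks need not be congruent.

### 1.1 Related work

Three routes to the theorem are known, and each decomposes the instance into pieces.

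The first is *neighborhood growing*, which Liao and Hu adapt from Nieberg et al. (2008). A region is enlarged until its optimal cover stops growing by a factor of $(1+\epsilon)$, and its points are then removed. One must bound the number of enlargements and show that the cores of different regions do not interact.

The second is *local search analyzed by separators*, introduced by Mustafa and Ray (2010) and Chan and Har-Peled (2012). One builds a planar graph on the union of a local and a global optimum, and divides it by repeated use of the planar separator theorem. This gives a PTAS even for arbitrary points and radii (see also Aschner et al. 2013), a more general result that is not reproved here. Later extensions also rely on separators (Har-Peled and Quanrud 2017; Dvořák 2023; Banik et al. 2026).

The third, and the simplest we know of, is the *shifting strategy* of Hochbaum and Maass (1985). For each offset of a coarse grid, the points are split into cells, every cell is solved exactly, and the solutions are merged. The best offset is kept, and the disks charged to several cells are controlled by averaging over the offsets. For integer points and bounded radii this argument is also short. It handles weights as well, and it can be implemented to run faster than the algorithm below. For weighted congruent disks and arbitrary points, Li and Jin (2015) obtain a PTAS by a much longer argument.

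The closest idea to the one used here comes from discrete geometry. Fejes Tóth et al. (1998, Sect. 5) study coverings of Euclidean space in which no $k$ bodies can be replaced by $k-1$. They bound the density of such coverings by averaging over the translates of a ball, and they note that it tends to the optimal density as $k$ grows. Our proof is a finite version of that idea. Averaging also appears in the analysis of local search by Friggstad et al. (2016), who use random partitions. Jung et al. (2009) study local updates in random balls on graphs of polynomial growth.

### 1.2 Summary of results

For integer points and radii at most a constant $r$, local search with exchanges of $\mathcal{O}(1/\epsilon^2)$ disks is shown to be a $(1+\epsilon)$-approximation. The algorithm is that of Mustafa and Ray. The contribution is the analysis, which to our knowledge has not been given for this problem.

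The idea is that, around every point of the plane, a local optimum has no more centers within distance $R$ than an optimal cover has within distance $R+2r$. Integration turns this into the approximation ratio $(R+2r)^2/R^2$.

The simplification is that nothing is decomposed. The stopping rule and cores of the first route are gone, as are the planar graph and separators of the second. Of the shifting strategy only the averaging remains: there are no grids, offsets or subproblems, no merging, and no choice among candidate solutions. The proof uses the triangle inequality, a count of the integer points in a square, and the area of a disk.

The same inequality gives the other results of Liao and Hu, all for bounded radii. In the weighted case it needs no bound on the ratio of the weights, and the running time is polynomial rather than quasi-polynomial. These extensions also follow from shifting, so only their proofs are offered as new.

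### 1.3 Paper organization

Section 2 fixes the notation and the problems. Section 3.1 contains the whole proof of the main theorem, and Sect. 3.2 treats the extensions. Section 4 concludes.

## 2 Preliminaries

### 2.1 Notations and definitions

Disks are closed, and $d(\cdot,\cdot)$ is the Euclidean distance. A *cover* is a subset of $\mathcal{D}$ whose union contains $\mathcal{P}$. We assume that $\mathcal{D}$ is a cover and that $n\ge2$. An optimal cover is denoted by $OPT$.

For $\mathcal{S}\subseteq\mathcal{D}$, $x\in\mathbb{R}^2$ and $s>0$, let $\mathcal{S}(x,s)$ be the set of disks of $\mathcal{S}$ whose centers are within distance $s$ of $x$.

Throughout, $0<\epsilon\le1$. A larger value can be replaced by $1$.

### 2.2 Problem formulation

In each problem, all radii are at most a constant $r>0$.

**Minimum disk cover problem:** The points of $\mathcal{P}$ have integer coordinates. Find a cover of minimum cardinality. This includes both the congruent and the incongruent problem of Liao and Hu.

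**Density constrained disk cover problem:** The coordinates are arbitrary, but each axis-parallel unit square contains at most a constant number $\kappa$ of points of $\mathcal{P}$. Find a cover of minimum cardinality.

**Minimum weight disk cover problem:** The points have integer coordinates, and each disk $D$ has a weight $w(D)\ge0$. Find a cover $\mathcal{S}$ minimizing $w(\mathcal{S})=\sum_{D\in\mathcal{S}}w(D)$. Weights are added and compared at unit cost.

## 3 The algorithms

### 3.1 The main algorithm

Set
$$R=6r/\epsilon,\qquad k=\lfloor(2R+2r+1)^2\rfloor=\mathcal{O}(1/\epsilon^2).$$
A disk of radius $R+r$ lies in an axis-parallel square of side $2R+2r$, so it contains at most $k$ integer points. The algorithm has one rule.

> Start with $\mathcal{A}=\mathcal{D}$. As long as at most $k$ disks of $\mathcal{A}$ can be replaced by fewer disks of $\mathcal{D}$ (possibly none) so that $\mathcal{A}$ remains a cover, make such a replacement.

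There are at most $n$ replacements. Each search for one tries at most $(n+1)^{2k}$ pairs of subsets, at a cost of $\mathcal{O}(mn)$ per pair. The running time is therefore $\mathcal{O}(mn^{\mathcal{O}(1/\epsilon^2)})$. Let $\mathcal{A}$ be the output.

**Lemma 1** *For every $x\in\mathbb{R}^2$, $\ |\mathcal{A}(x,R)|\le|OPT(x,R+2r)|$.*

*Proof* Every point covered by $\mathcal{A}(x,R)$ is within distance $R+r$ of $x$, and hence is covered by $OPT(x,R+2r)$ if it belongs to $\mathcal{P}$. So replacing $\mathcal{A}(x,R)$ by $OPT(x,R+2r)$ leaves a cover.

Each disk of $\mathcal{A}$ covers a point of $\mathcal{P}$ that no other disk of $\mathcal{A}$ covers, since otherwise the algorithm would have deleted it. For the disks of $\mathcal{A}(x,R)$, these are distinct integer points within distance $R+r$ of $x$. So $|\mathcal{A}(x,R)|\le k$.

As the algorithm has stopped, this replacement cannot use fewer disks. □

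Now integrate over $x$. A given disk of $\mathcal{S}$ belongs to $\mathcal{S}(x,s)$ exactly when $x$ is within distance $s$ of its center, and the set of such $x$ has area $\pi s^2$. Hence
$$\pi R^2\,|\mathcal{A}|=\int_{\mathbb{R}^2}|\mathcal{A}(x,R)|\,dx\ \le\ \int_{\mathbb{R}^2}|OPT(x,R+2r)|\,dx=\pi(R+2r)^2\,|OPT|. \tag{1}$$
Thus $|\mathcal{A}|\le(1+\epsilon/3)^2|OPT|\le(1+\epsilon)|OPT|$, and the main theorem is proved.

**Theorem 2** *For $m$ points with integer coordinates, $n$ disks with radii bounded by a constant, and any $0<\epsilon\le1$, a cover with at most $(1+\epsilon)|OPT|$ disks can be computed in $\mathcal{O}(mn^{\mathcal{O}(1/\epsilon^2)})$ time.*

This contains Theorems 3 and 4 of Liao and Hu (2010), and removes the factor $\log^2\frac1\epsilon$ from their exponent.

### 3.2 Extensions

Integer coordinates were used only to bound the number of points in a disk of radius $R+r$. Such a disk is contained in a union of $\lceil 2R+2r\rceil^2\le k$ axis-parallel unit squares. Under the density constraint, the same proof therefore applies with $\kappa k$ in place of $k$.

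**Theorem 3** *For $m$ points with at most a constant number in each axis-parallel unit square, $n$ disks with radii bounded by a constant, and any $0<\epsilon\le1$, a cover with at most $(1+\epsilon)|OPT|$ disks can be computed in $\mathcal{O}(mn^{\mathcal{O}(1/\epsilon^2)})$ time.*

With weights, the number of replacements needs a separate bound. We use the standard device of always making the best replacement (see Friggstad et al. 2019, Appendix B).

To *prune* a cover is to delete redundant disks one at a time until none is left. This does not increase the weight, so $OPT$ may be taken to be pruned. Keep $R=6r/\epsilon$ and put $k'=\lfloor(2R+6r+1)^2\rfloor$.

The algorithm begins by choosing a cheapest disk covering each point and pruning the result. This gives a cover $\mathcal{A}$ of at most $n$ disks, each of weight at most $w(OPT)$.

In a *round*, it examines all $X\subseteq\mathcal{A}$ and $Y\subseteq\mathcal{D}$ with $|X|,|Y|\le k'$ for which $(\mathcal{A}\setminus X)\cup Y$ is a cover. It makes the replacement with the largest gain $g=w(X)-w(Y)$, and then prunes. The choice $X=Y=\emptyset$ shows that $g\ge0$, and the round lowers $w(\mathcal{A})$ by at least $g$. Define
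$$\Delta=w(\mathcal{A})-(1+\epsilon/3)^2\,w(OPT).$$

**Lemma 4** *After a round, the new value of $\Delta$ is at most $(1-1/n)$ times the old value.*

*Proof* Fix $x$, and let $X=\mathcal{A}(x,R)$ and $Y=OPT(x,R+2r)$. As in Lemma 1, $(\mathcal{A}\setminus X)\cup Y$ is a cover.

Both $\mathcal{A}$ and $OPT$ are pruned. So each disk of $X$ or $Y$ covers an integer point, within distance $R+3r$ of $x$, that no other disk of the same cover does. Hence $|X|,|Y|\le k'$ and $w(X)-w(Y)\le g$. If $X$ is empty, then also $w(X)-w(Y)\le0$. In either case,
$$w(\mathcal{A}(x,R))-w(OPT(x,R+2r))\le g\,|\mathcal{A}(x,R)|.$$
Integrating as in (1) and dividing by $\pi R^2$ gives $\Delta\le g|\mathcal{A}|\le gn$. The new value is therefore at most $\Delta-g\le(1-1/n)\Delta$. □

Initially $\Delta\le n\,w(OPT)$. After $\lceil n\ln(5n/\epsilon)\rceil$ rounds, Lemma 4 gives $\Delta\le\frac{\epsilon}{5}w(OPT)$, and so
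$$w(\mathcal{A})\le\Big(1+\frac{7\epsilon}{9}+\frac{\epsilon}{5}\Big)w(OPT)\le(1+\epsilon)\,w(OPT).$$
Each round, including the pruning, takes $\mathcal{O}(mn^{\mathcal{O}(k')})$ time, and $k'=\mathcal{O}(1/\epsilon^2)$. This proves the following.

**Theorem 5** *For $m$ points with integer coordinates, $n$ disks with nonnegative weights and radii bounded by a constant, and any $0<\epsilon\le1$, a cover of weight at most $(1+\epsilon)w(OPT)$ can be computed in $\mathcal{O}(mn^{\mathcal{O}(1/\epsilon^2)})$ time, with unit-cost arithmetic on weights.*

The minimum communication weight problem of Liao and Hu is the special case $w(D)=\sum_{p\in\mathcal{P}\cap D}d(p,c_D)$, where $c_D$ is the center of $D$.

## 4 Conclusion

For integer points and disks of bounded radius, the approximation scheme of Liao and Hu follows from one local comparison and one integral. The same argument handles bounded density and nonnegative weights.

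The restriction on the points serves only to keep the exchanged sets small. For arbitrary points, a cover without redundant disks can have arbitrarily many centers in a bounded region, and the proof of Lemma 1 no longer applies. It would be interesting to find an equally direct analysis in that setting.
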